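# ON THE SHAPE OF OPTIMAL HARVESTS UNDER VANISHING DISCOUNT RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how overtaking optimal programs of a forest management problem with several species approach the golden rule when the discount rate tends to zero and the ratio of consecutive rates tends to one. The benefit function need not be concave or separable, but its golden rule is assumed to be interior, nondegenerate and supported by a price. The first order deviation of the harvest is a drift plus one of $2^d-1$ explicit sawtooth waves, where $d$ is the greatest common divisor of the maturity ages. The amplitude of the wave is an ironed discount rate. For continuous strictly concave benefits, a wave with one tooth per period is stable, and any other wave is turned into such a wave by an arbitrarily small disturbance. For one species with a smooth, increasing, strictly concave benefit, we read the wave from the initial state. In that case we also characterize the strictly decreasing vanishing weights for which all optimal programs converge to the normal forest.

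**AMS Subject Classification:** 49J99, 91B76.

**Keywords:** Forest management, infinite horizon, overtaking optimal program, turnpike, variable discount rate.

## 1 Introduction and the main results

Whether optimal management evens out the age structure of a forest depends on how the future is weighted. For strictly concave benefits, Mitra and Wan proved convergence to the golden rule without discounting [12] and found persistent cycles with discounting [11]. Salo and Tahvonen [17, 18] exhibited a continuum of optimal cycles, which shrinks when the constant discount rate is taken small. The model in which only mature trees are cut was studied in [16] for one species and in [3, 14] for several. Cominetti and Piazza [3] treat separable concave benefits and a constant rate, and give conditions for convergence to the sustainable state or to the set of optimal cycles. The role of the common divisor of the maturity ages goes back to their work.

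Zaslavski [20] proved that this model has overtaking optimal programs for non-concave benefits and arbitrary weights tending to zero; see also [21]. We ask what these programs look like. Declining discount rates have been advocated in forestry [5] and analyzed for the rotation of a single stand [2, 15]. Stability under variable rates is studied in [9] for a growth model, and turnpike theorems for related vintage models appear in [8, 10]. We know of no earlier result giving the rate or the shape of the approach to the golden rule under such discounting.

We use the model of [20]. An area $S>0$ is shared by $k$ species with maturity ages $n=(n_1,\dots,n_k)$. Put $\bar n=\max n_i$, $d=\gcd(n_1,\dots,n_k)$, $m_i=n_i/d$, and assume $\bar n\ge2$. A state consists of the areas $x_i^j\ge0$ of species $i$ and age $j=1,\dots,n_i$ and the over-mature areas $\bar x_i\ge0$, with total $S$. The set of states is $\Delta$. A sequence $\{x(t)\}_{t=0}^\infty\subset\Delta$ is a *program* with *harvests* $u(t)\in\mathbb R^k_+$ if
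$$x_i^{j+1}(t+1)=x_i^j(t)\ \ (j<n_i),\qquad \bar x_i(t+1)=\bar x_i(t)+x_i^{n_i}(t)-u_i(t),\qquad \sum_i x_i^1(t+1)=\sum_iu_i(t).\tag{1.1}$$

Let $w$ be a bounded upper semicontinuous function on $\Delta_0=\{u\in\mathbb R_+^k:\sum u_i\le S\}$. Throughout, the weights $\rho_t$ decrease strictly to zero. A program $x$ is (overtaking) *optimal* if every program $x'$ with $x'(0)=x(0)$ satisfies
$$\limsup_{T\to\infty}\sum_{t<T}\rho_t[w(u'(t))-w(u(t))]\le0 .$$
An optimal program starts from every state [20, Corollary 4.3]. There is also an integer $\bar L$ such that any state can be steered to any state in exactly $\bar L$ steps [20, Proposition 4.1].

The discount rate is $r_t=1-\rho_{t+1}/\rho_t$. We use two assumptions.

**(A1)** $r_t\to0$ and $r_{t+1}/r_t\to1$.

**(A2)** There are $\mu>0$ and a vector $u^*$ with positive coordinates and $\langle n,u^*\rangle=S$ such that $u^*$ is the only maximizer of $w(u)-\mu\langle n,u\rangle$ on $\Delta_0$. The function $w$ is $C^2$ near $u^*$, and $H=-w''(u^*)$ is positive definite.

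The *golden rule* state $x^*$ has $x_i^j=u_i^*$ and $\bar x_i=0$. For $k=1$ it is the normal forest. Put
$$h=H^{-1}n,\qquad \gamma=\langle n,h\rangle,\qquad \kappa_i=\tfrac12\mu n_i(n_i-d),\qquad v=\gamma^{-1}\langle h,\kappa\rangle h-H^{-1}\kappa .$$

For $a<b$ let $r[a,b)=\sum_{a\le t<b}\rho_tr_t\big/\sum_{a\le t<b}\rho_t$. Define *nodes* by letting $c_0=0$ and letting $c_{p+1}$ be the least $b>c_p$ that maximizes $r[c_p,b)$. The *ironed rate* is
$$\hat r_t=r[c_p,c_{p+1}),\qquad c_p\le t<c_{p+1}.$$
Thus the numbers $-\hat r_t$ are the slopes of the greatest convex minorant of the points $(\sum_{\tau<t}\rho_\tau,\rho_t)$, as in Myerson's ironing [13]. If $r_t$ is nonincreasing, then $\hat r_t=r_t$.

A *pattern* is a nonempty set $\Gamma\subset\mathbb Z$ with $\Gamma+d=\Gamma$. It is *simple* if it is a single residue class modulo $d$. If $t_-<t_+$ are consecutive elements of $\Gamma$, put
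$$\sigma_\Gamma(t)=\tfrac12(t_-+t_+-1)-t,\qquad t_-\le t<t_+ .$$
Each tooth of this sawtooth has slope $-1$ and mean zero.

**Theorem 1.1.** *Assume (A1) and (A2), and let $x$ be an optimal program. The residue classes modulo $d$ along which $\sum_i\bar x_i(t)$ is eventually zero form a pattern $\Gamma$. As $t\to\infty$,*
$$u(t)=u^*+r_tv+\mu\hat r_t\,\sigma_\Gamma(t)\,h+o(r_t+\hat r_t),\tag{1.2}$$
$$\sum_{i}\sum_{l=0}^{m_i-1}u_i(t+ld)=\frac Sd+\frac{\mu\gamma}d\,\hat r_t\,\big(\sigma_\Gamma(t)+o(1)\big).\tag{1.3}$$

If $w$ is strictly concave, the optimal harvests are determined by the initial state. We then write $\Gamma_T(y)$ for the pattern of a program that starts from $y$ at time $T$ and is optimal for the weights $\{\rho_t\}_{t\ge T}$.

**Theorem 1.2.** *Assume (A1) and (A2), and let $w$ be continuous and strictly concave.*

*(i) For every $T$ and $y$, we have $\Gamma_T(y')\subset\Gamma_T(y)$ for all $y'$ near $y$. In particular, the states with a given simple pattern form an open subset of $\Delta$.*

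*(ii) Let $x$ be optimal with pattern $\Gamma$, and let $T\in\Gamma$ be sufficiently large. Obtain $y_\eta$ from $x(T)$ by moving an area $\eta$ from $x_1^1$ to $\bar x_1$. Then $\Gamma_T(y_\eta)=T+d\mathbb Z$ for all small $\eta>0$.*

The last two results concern the following case, in which $d=n$.

**(A3)** $k=1$, and $w$ is continuous, increasing and strictly concave on $[0,S]$ and $C^1$ on $(0,S)$.

**Theorem 1.3.** *Assume (A1)–(A3). For $y\in\Delta$ put*
$$\xi_j=\bar y+y^n+\dots+y^{n-j+1}-jS/n,\qquad j=1,\dots,n .$$
*Then $\Gamma_0(y)=\{j:\xi_j=\min_l\xi_l\}+n\mathbb Z$. Hence all $2^n-1$ patterns occur, and the pattern is simple outside finitely many hyperplane sections of $\Delta$.*

So the forest becomes normal, but its harvests keep a permanent record of the years of greatest cumulative shortage in the initial state.

**Theorem 1.4.** *Assume (A3) only. Every optimal program is asymptotically $n$-periodic. All optimal programs converge to $x^*$ if and only if either $\sum\rho_t=\infty$, or $\sum\rho_t<\infty$ and the sums $R_t=\sum_{l\ge0}\rho_{t+ln}$ satisfy*
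$$\liminf_{t\to\infty,\ t\equiv j\ (\mathrm{mod}\ n)}R_{t-1}/R_t=1\quad\text{for every }j.\tag{1.4}$$

**Examples.** (a) Let $\rho_t=(t+1)^{-\alpha}$ with $\alpha>0$. Under (A2), $t(u(t)-u^*)$ approaches the periodic sequence $\alpha(v+\mu\sigma_\Gamma(t)h)$, whether or not the weights are summable. For one species, the marginal benefit rises along each tooth at the discount rate, to first order, as in Hotelling's rule [7].

(b) Let $r_t=(2+\sin\sqrt t)/t$ for large $t$. Then $\rho_t\sim ct^{-2}$ and $\sum_{\tau\ge t}\rho_\tau\sim c/t$ for some $c>0$. The convex minorant is asymptotic to a parabola, so $\hat r_t\sim2/t$. The drift in (1.2) follows the oscillations of the rate, while the sawtooth ignores them.

(c) Let $\rho_t/\rho_{t-1}$ be $t/(t+1)$ if $t\equiv\lfloor\sqrt t\rfloor\pmod n$, and $1/2$ otherwise. Then $\rho_{t+3}\le\rho_t/2$. If $m\equiv j$ is large and $t$ is the first integer $\ge m^2$ in the class $j$, then $R_{t-1}-R_t\le R_t/t+\rho_{m^2+2m}=o(R_t)$. So (1.4) can hold for weights that decay exponentially.

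Sections 2 and 3 prepare the proof of Theorem 1.1, which is given in Section 4. We prove Theorem 1.2 in Section 5 and treat one species in Section 6.

## 2 Auxiliary results

In Sections 2–5 we assume (A1) and (A2). The norm $|\cdot|$ is the maximum norm. Unless stated otherwise, constants $C$, the symbols $O$ and $o$, and the words "for large $t$" are uniform over all optimal programs.

**Lemma 2.1.** *The nodes are well defined, $\hat r_t$ is nonincreasing, and $\hat r_{t+1}/\hat r_t\to1$. If $c$ is a node and $a<c<b$, then*
$$r[c,b)\le\hat r_c\le r[a,c),\qquad \sum_{a\le t<c}\rho_t\hat r_t\le\sum_{a\le t<c}\rho_tr_t.\tag{2.1}$$
*Moreover, $\sum_{t\ge a}\rho_t\hat r_t\le\sum_{t\ge a}\rho_tr_t=\rho_a$ for every $a$.*

*Proof.* Given $a$, choose $b_0>a$ with $r_t<r_a$ for $t\ge b_0$. For $b>b_0$ we have $r[a,b)\le\max\{r[a,b_0),r[a,a+1)\}$, so the maximum over $b$ exists. Monotonicity follows from $r[c_p,c_{p+2})\le r[c_p,c_{p+1})$.

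The sum $\sum_{t<b}\rho_t(\hat r_t-r_t)$ is nonnegative and vanishes when $b$ is a node. Together with monotonicity, this gives (2.1) and $r_c\le\hat r_c\le\hat r_{c-1}\le r_{c-1}$. Since $\hat r$ changes only at nodes, $\hat r_{t+1}/\hat r_t\to1$. Letting $c\to\infty$ in (2.1) gives the last assertion. □

For any sequence $u$ put
$$s(t)=S-\sum_i\sum_{j=0}^{n_i-1}u_i(t+j).\tag{2.2}$$
If $u$ is the harvest sequence of a program, then (1.1) gives
$$s(t)=\sum_i\bar x_i(t+n_i)\ge0,\qquad x_i^1(t+1)=u_i(t+n_i)+\bar x_i(t+n_i+1)-\bar x_i(t+n_i).\tag{2.3}$$
Since $\bar n\ge2$, the point $u^*$ is interior to $\Delta_0$, and $\nabla w(u^*)=\mu n$. Fix $\varepsilon_0>0$ such that $\varepsilon_0(1+\sum n_i)\le\min u_i^*$ and $w$ is $C^2$ on a neighborhood of $\{|u-u^*|\le\varepsilon_0\}$.

**Lemma 2.2.** *Let $x$ be a program and $\bar n\le a\le b$. Suppose that $u'=u$ outside $[a,b]$, that $|u'-u^*|\le\varepsilon_0$ on $[a-\bar n,b+\bar n]$, and that the sequence $s'$ defined from $u'$ by (2.2) is nonnegative. Then $u'$ is the harvest sequence of a program starting from $x(0)$.*

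*Proof.* Put $f_i(t)=s'(t)/k$ for $a-\bar n<t\le b$, and $f_i(t)=\bar x_i(t+n_i)$ otherwise. Then $\sum_if_i=s'$. At time $t$ harvest $u'(t)$ and plant species $i$ on the area
$$u_i'(t+n_i)+f_i(t+1)-f_i(t).$$
For $t\notin[a-\bar n,b]$ this area equals $x_i^1(t+1)$. For the other $t$ it is at least $u_i^*-\varepsilon_0-s'(t)\ge0$. By (2.2), the planted areas add up to $\sum_iu_i'(t)$. The resulting over-mature areas are $\bar x_i(t)$ for $t\le n_i$ and $f_i(t-n_i)$ afterwards, so they are nonnegative. □

The next lemma is a turnpike statement, proved by the usual replacement argument.

**Lemma 2.3.** *Optimal programs satisfy $u(t)\to u^*$ and $x(t)\to x^*$ uniformly.*

*Proof.* The function $\delta(u)=w(u^*)-w(u)+\mu\langle n,u-u^*\rangle$ is nonnegative and lower semicontinuous, and vanishes only at $u^*$. Put $\ell(t)=\delta(u(t))+\mu s(t)\ge0$. Let $x'$ start from $x(0)$, with $u'=u$ outside $[a,a+L]$, where $a\ge\bar n$. By (2.2), optimality and $\rho_{t+1}/\rho_t\to1$,
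$$\sum_t[\ell(t)-\ell'(t)]=\sum_t[w(u'(t))-w(u(t))]\le o(1)\tag{2.4}$$
as $a\to\infty$ with $L$ fixed.

First let $x'$ pass from $x(a)$ to $x^*$ in $\bar L$ steps, rest there, and reach $x(a+L)$ in $\bar L$ further steps. Then (2.4) gives $\sum_{a\le t<a+L}\ell(t)\le C$ for large $a$, with $C$ independent of $L$. Hence for each $\varepsilon\in(0,\varepsilon_0]$ there is $L$ such that every sufficiently late interval of length $L$ contains $2\bar n$ consecutive times with $|u-u^*|\le\varepsilon$.

Given a large $T$, choose two such stretches, $[a-\bar n,a+\bar n)\subset[T-L,T)$ and $(b-\bar n,b+\bar n]\subset(T,T+L]$. Put $u'=u^*-\varepsilon(1,\dots,1)$ on $[a,a+\bar n)\cup(b-\bar n,b]$, $u'=u^*$ on the rest of $[a,b]$, and $u'=u$ elsewhere. On any $\bar n$ consecutive times, either $u'\le u$ throughout or $u'\le u^*$ throughout. Thus $s'\ge0$, and Lemma 2.2 applies.

Outside $(a-\bar n,b]$ we have $\ell'=\ell$. Inside it, $\ell'\le C\varepsilon$, and $\ell'=0$ with at most $4\bar n$ exceptions. So (2.4) gives $\delta(u(T))\le C\varepsilon+o(1)$. This proves $u(t)\to u^*$, and (2.3) gives $x(t)\to x^*$. □

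**Lemma 2.4.** *There is $T_0$ such that each optimal program admits numbers $\lambda_t\ge0$, $t>T_0-\bar n$, with $\lambda_ts(t)=0$ and*
$$\rho_t\,\partial_iw(u(t))=\sum_{j=0}^{n_i-1}\lambda_{t-j}\qquad(t\ge T_0,\ i=1,\dots,k).\tag{2.5}$$
*In particular, $\lambda_t=O(\rho_t)$.*

*Proof.* Choose $T_0\ge\bar n$ with $|u(t)-u^*|\le\varepsilon_0/2$ for $t\ge T_0-\bar n$. By Lemma 2.2, for each $b$ the vector $(u(t))_{t=T_0}^b$ is a local maximizer of $\sum_{t=T_0}^b\rho_tw(u(t))$ under the affine constraints $s(t)\ge0$, $T_0-\bar n<t\le b$. The Kuhn–Tucker theorem gives multipliers satisfying (2.5) for $t\le b$. These equations bound each multiplier independently of $b$. Pass to a diagonal subsequence as $b\to\infty$. □

## 3 Reduction to a scalar sequence

Write $Df(t)=f(t+d)-f(t)$. For an optimal program put $e(t)=u(t)-u^*$ and $q(t)=\rho_t^{-1}\sum_{j=0}^{d-1}\lambda_{t-j}-d\mu$. Define $z$ by the first formula below; the second follows from (2.2):
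$$z(t)=\sum_i\sum_{l=0}^{m_i-1}e_i(t+ld),\qquad s(t)=-\sum_{j=0}^{d-1}z(t+j).\tag{3.1}$$

The polynomials $1+\zeta+\dots+\zeta^{m_i-1}$ have no common root. By Bézout's identity there are $C$ and $L$ such that every sequence $f$ satisfies
$$|f(t)|\le C\max_i\max_{t-L\le\tau\le t}\Big|\sum_{l=0}^{m_i-1}f(\tau-ld)\Big|.\tag{3.2}$$

Equation (2.5) reads
$$\partial_iw(u(t))=\sum_{l=0}^{m_i-1}\frac{\rho_{t-ld}}{\rho_t}\,\big(d\mu+q(t-ld)\big),\qquad\text{where }\ \frac{\rho_{t-ld}}{\rho_t}=1+ld\,r_t+o(r_t).$$
Since $q$ is bounded, (3.2) gives
$$q(t)=O\Big(r_t+\max_{t-L\le\tau\le t}|e(\tau)|\Big)=o(1).\tag{3.3}$$
Expanding once more, and using the definition of $q$, we obtain
$$-(He(t))_i=\sum_{l=0}^{m_i-1}q(t-ld)+r_t\kappa_i+o(|e(t)|+r_t),\tag{3.4}$$
$$\lambda_t-\lambda_{t-d}=\rho_t\,[\,q(t)-q(t-1)-d\mu r_t+o(r_t)\,].\tag{3.5}$$
By (3.3), one of any $d$ consecutive late multipliers is positive. Therefore
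$$s\text{ vanishes at one of any }d\text{ consecutive large times.}\tag{3.6}$$

We need a Liouville property of the linearized conditions. Its proof uses the hole-filling device of [19].

**Lemma 3.1.** *There is $\theta\in(0,1)$ with the following property. Let $e:\mathbb Z\to\mathbb R^k$ satisfy $|e(t)|\le\theta^{-|t|}$, let $q:\mathbb Z\to\mathbb R$, and define $z,s$ by (3.1). Suppose that*

*(a) $(He(t))_i+\sum_{l=0}^{m_i-1}q(t-ld)$ is independent of $t$ for each $i$;*

*(b) $s(t)[Dq(t)-Dq(t-1)]\ge0$ for all $t$;*

*(c) $s$ vanishes at one of any $d$ consecutive integers.*

*Then $De\equiv0$.*

*Proof.* We have $(HDe(t))_i=-\sum_lDq(t-ld)$ and $s(t)-s(t+1)=Dz(t)$. By (3.2) and (c), both $|Dq(t)|$ and $|s(t)|$ are at most a constant times the maximum of $|De|$ within a fixed distance of $t$. Now
$$0\le\sum_{|t|\le T}s(t)[Dq(t)-Dq(t-1)]\simeq\sum_{|t|\le T}Dq(t)Dz(t)\simeq-\sum_{|t|\le T}\langle HDe(t),De(t)\rangle .$$
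Here $\simeq$ denotes a shift of summation indices. It changes the sum by a bounded number of products of two values of $s,Dq,De$ at times within $\bar n$ of $\pm T$.

Hence $F(T)=\sum_{|t|\le T}|De(t)|^2$ satisfies
$$F(T-L_1)\le F(T)\le C_1[F(T+L_1)-F(T-L_1)],\qquad T\ge L_1,$$
where $C_1,L_1$ depend only on $n$ and $H$. Thus $F(T+L_1)\ge(1+1/C_1)F(T-L_1)$. Since $F(T)=O(\theta^{-2T})$, it follows that $F\equiv0$ if $\theta^{-4L_1}<1+1/C_1$. □

Returning to an optimal program, put
$$A(t)=r_t+\max_{0\le j<d}|e(t+j)|,\qquad B(t)=\frac d{\mu\gamma}\sum_{0\le\tau<t}z(\tau),$$
$$g(t)=2B(t)-B(t-1)-B(t+1),\qquad G_\pm(t)=\max_{0\le j<d}\max\{\pm g(t+j),0\}.$$
By (3.1),
$$DB(t)=-\frac d{\mu\gamma}s(t)\le0,\qquad\text{and hence}\qquad s(t)=0\ \Rightarrow\ g(t+d)\ge g(t).\tag{3.7}$$

**Lemma 3.2.** *We have $De(t)=o(A(t))$, $A(t+1)/A(t)\to1$, and*
$$e(t)=\mu[B(t+1)-B(t)]h+r_tv+o(A(t)),\tag{3.8}$$
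$$\lambda_t-\lambda_{t-d}=d\mu\rho_t\,[\,g(t)-r_t+o(A(t))\,].\tag{3.9}$$
*Moreover, for either choice of sign,*
$$g(t)=O(A(t)),\qquad\sum_{j=0}^{d-1}g(t+j)=o(A(t)),\qquad A(t)=O(r_t+G_\pm(t)).\tag{3.10}$$

*Proof.* Put $N(T)=\sup_{t\ge0}\theta^{|t-T|}A(t)$. We first show that $De(T)=o(N(T))$. Otherwise there are $\varepsilon>0$, optimal programs and times $T_p\to\infty$ with $|De(T_p)|\ge\varepsilon N(T_p)$.

Translate $e,q,r$ by $T_p$ and divide them by $N(T_p)$. By (3.3), a subsequence converges pointwise on $\mathbb Z$. The limit of $r$ is constant by (A1), and the limit of $e$ is bounded by $\theta^{-|t|}$. Conditions (a) and (c) of Lemma 3.1 follow from (3.4) and (3.6). Whenever $s(t)>0$ we have $\lambda_t=0$, so the bracket in (3.5) is nonpositive at $t$ and nonnegative at $t+d$. In the limit this gives (b). The limit has $|De(0)|\ge\varepsilon$, contrary to Lemma 3.1.

Consequently there is $T_1$ with $|A(t+1)-A(t)|\le\frac12(1-\theta)N(t)$ for $t\ge T_1$. Since $N(t)\le\theta^{-|t-T|}N(T)$, summation gives
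$$\theta^{|t-T|}A(t)\le A(T)+\tfrac12N(T)\qquad(t,T\ge T_1).$$
For $t<T_1$ and large $T$, the left side is at most $C\theta^T\le r_T\le A(T)$, by (A1). Hence $N(T)\le2A(T)$ for large $T$. This proves the first two assertions.

By (3.4) and (3.2), $Dq(t)=o(A(t))$. Therefore (3.4) and (3.1) become
$$-He(t)=q(t)n/d+r_t\kappa+o(A(t)),\qquad z(t)=\langle n,e(t)\rangle/d+o(A(t)).$$
Solving these equations gives (3.8) and
$$q(t)=-\gamma^{-1}d^2z(t)-\gamma^{-1}d\langle h,\kappa\rangle r_t+o(A(t)).$$
Substitution in (3.5) gives (3.9).

The first two relations in (3.10) hold because $g(t)$ is a constant multiple of $z(t-1)-z(t)$. The second implies $\max_{0\le j<d}|g(t+j)|\le dG_\pm(t)+o(A(t))$. Also $s(t)=o(A(t))$, by (3.6) and $s(t)-s(t+1)=Dz(t)$. Thus the sum and the successive differences of $z(t),\dots,z(t+d-1)$ are $O(G_\pm(t))+o(A(t))$, and so are these numbers themselves. Now (3.8) gives the last relation. □

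## 4 Proof of Theorem 1.1

Relations (3.7) and (3.9) resemble the equations of a collapsing sandpile [4]. Along each residue class $B$ can only fall, and it falls only when the multiplier vanishes. We show that $g$ is close to $\hat r$ at the nodes in every class where $B$ keeps falling.

We shall use the following observation. The sequences $\rho_t$, $\rho_tr_t$ and $\rho_t\hat r_t$ have consecutive ratios tending to one. Consider the sum of any of them over a late progression of $M$ terms with step $d$. It equals $(1+o(1))/d$ times its sum over $Md$ consecutive integers starting within $2d$ of the first term, uniformly in $M$.

*Step 1. A one-sided bound.* If $s(t)=0$, then $-g(t+d)\le G_-(t)$ by (3.7). If $s(t)>0$ and $t$ is large, then $\lambda_t=0$, and (3.9) and (3.10) give
$$g(t+d)\ge r_t-o(r_t+G_-(t))\ge-G_-(t).$$
So $G_-$ is nonincreasing for large $t$. By (3.10),
$$A(\tau)\le C(A(t)+r_\tau)\qquad\text{for large }t\text{ and all }\tau\ge t.\tag{4.1}$$

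*Step 2. The upper bound at nodes.* Fix $\varepsilon>0$. Let $c$ be a large node and $c\le t<c+d$. Let $b$ be the first of $t,t+d,\dots$ with $s(b)>0$. If there is none, let $b$ tend to infinity along this progression.

By (3.7), $g(\tau)\ge g(t)$ for $\tau=t,t+d,\dots,b$. Summing (3.9) over these $\tau$ and using (4.1), we get
$$\lambda_b\ge d\mu\sum_\tau\rho_\tau\,[\,g(t)-(1+\varepsilon)r_\tau-\varepsilon A(c)\,].$$
The left side is zero or tends to zero. The observation above and (2.1) give
$$g(t)\le(1+\varepsilon)^2\hat r_c+\varepsilon A(c).$$
For small $\varepsilon$, the estimate of $A$ by $G_+$ in (3.10) now yields $A(c)=O(\hat r_c)$. Hence
$$g(t)\le(1+o(1))\hat r_c,\qquad c\le t<c+d.\tag{4.2}$$
Applying (4.1) from the last node not exceeding $\tau$, we also obtain
$$A(\tau)=O(r_\tau+\hat r_\tau).\tag{4.3}$$

*Step 3. The lower bound at nodes.* We claim that for each $\varepsilon>0$ there is $T(\varepsilon)$ with the following property. If $a\ge T(\varepsilon)$, $s(a)>0$, $c>a$ is a node, $c\le t<c+d$ and $t\equiv a\pmod d$, then
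$$g(t)\ge(1-\varepsilon)\hat r_c.\tag{4.4}$$

We may take $a$ to be the last time of its class before $t$ with $s(a)>0$. Then $g(\tau)\le g(t)$ for $\tau=a+d,a+2d,\dots,t$. Summing (3.9) over these $\tau$ and using (4.3), we get
$$0\le\lambda_t-\lambda_a\le d\mu\sum_\tau\rho_\tau\,[\,g(t)-r_\tau+o(r_\tau+\hat r_\tau)\,].$$
Compare the sums with those over $[a',c)$, where $a'=c-(t-a)$. By (2.1), as $a\to\infty$,
$$g(t)\ge(1-o(1))\,r[a',c)\ge(1-o(1))\hat r_c .$$
This proves the claim.

*Step 4. The pattern.* Put $T^*=T(1/2)$; this number is the same for all optimal programs. From now on the program is fixed, and $o(\cdot)$ may depend on it. Let $\Gamma$ be the union of the residue classes on which $s(t)=0$ for all $t\ge T^*$.

By Step 3, for every large node $c$,
$$g(t)\ge\hat r_c/2\qquad\text{for }t\in[c,c+d)\setminus\Gamma.\tag{4.5}$$
The sum of $g$ over $[c,c+d)$ is $o(\hat r_c)$ by (3.10). Hence $\Gamma\ne\emptyset$.

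On each class in $\Gamma$, the sequence $B$ is constant from time $T^*$ on. Since $B(t+1)-B(t)\to0$, the whole sequence $B$ has a finite limit $\beta$. Put $Y=B-\beta$. By (3.7), $Y$ is nonnegative and nonincreasing along each class. If $Y(t)=0$ for some $t\notin\Gamma$, then $Y=0$, and so $g\le0$, on the rest of that class. This contradicts (4.5). Therefore
$$\text{for }t\ge T^*:\qquad B(t)=\beta\ \text{ if }t\in\Gamma,\qquad B(t)>\beta\ \text{ if }t\notin\Gamma.\tag{4.6}$$
As $Y\to0$, every class outside $\Gamma$ contains infinitely many times with $s>0$. By (2.3), $\Gamma$ is the set described in the theorem.

*Step 5. The shape.* Step 3 now applies, for every $\varepsilon$, to every class outside $\Gamma$. With (4.2) and $Dg=o(A)$, it gives
$$2Y(t)-Y(t-1)-Y(t+1)=(1+o(1))\hat r_c\qquad(t\notin\Gamma,\ |t-c|\le2d)$$
as $c\to\infty$ along the nodes. Also $Y=0$ on $\Gamma$. Between consecutive elements $t_-,t_+$ of $\Gamma$, put $\varphi(t)=\frac12(t-t_-)(t_+-t)$. Solving the difference equation gives
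$$Y(t)=\hat r_c\,(\varphi(t)+o(1)),\qquad|t-c|\le d .$$

For a general $t\in[c_p,c_{p+1})$, choose $t'\in(c_p-d,c_p]$ and $t''\in[c_{p+1},c_{p+1}+d)$ in the class of $t$. Then $Y(t'')\le Y(t)\le Y(t')$. By Lemma 2.1, $\hat r_t=\hat r_{c_p}=(1+o(1))\hat r_{c_{p+1}}$. Hence $Y(t)=\hat r_t(\varphi(t)+o(1))$ as $t\to\infty$.

Since $\varphi(t+1)-\varphi(t)=\sigma_\Gamma(t)$, we conclude that
$$B(t+1)-B(t)=\hat r_t\,(\sigma_\Gamma(t)+o(1)).$$
This is (1.3). Together with (3.8) and (4.3), it gives (1.2). □

## 5 Proof of Theorem 1.2

If two optimal programs from the same state had different harvests, then by strict concavity their average would contradict the optimality of one of them. So the optimal harvests are unique. By (2.2) and (2.3), they determine the pattern.

(i) It suffices to take $T=0$. Let $U(y,b)$ be the maximum of $\sum_{t<b}\rho_tw(u(t))$ over programs from $y$. The programs of length $b$ form a polytope, whose sections $\{x(0)=y\}$ depend continuously on $y$ by Hoffman's error bound [6]. So $U(\cdot,b)$ is continuous.

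A program is optimal if and only if
$$\sum_{t<b}\rho_tw(u(t))\ge U(x(0),b)-2\bar L\rho_b\sup|w|\qquad\text{for all }b.$$
Sufficiency is immediate. For necessity, follow a maximizer up to time $b$ and rejoin $x$ in $\bar L$ steps, as in [20, Lemma 2.1].

Thus pointwise limits of optimal programs are optimal. By compactness and uniqueness, each $u(t)$, and hence each $B(t)$, is continuous in $y$. By (4.6), the pattern is generated by the minimizers of $B$ on the fixed interval $[T^*,T^*+d)$. This proves (i).

(ii) We may assume $d\ge2$. By (4.6), $g\le0$ at large times in $\Gamma$. Sum (3.9) over $t+d,t+2d,\dots$ and use (4.3) and Lemma 2.1. This gives
$$\lambda_t\ge(\mu-o(1))\rho_t>0\qquad\text{for large }t\in\Gamma.\tag{5.1}$$

Fix a large $T\in\Gamma$. The state $y_\eta$ is reached from $x(T-1)$ by cutting and planting $\eta$ less of species 1. Let $x'$ follow $x$ up to time $T-1$, pass through $y_\eta$, and continue optimally.

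Put $E_t(p)=w(u(t))+\langle\nabla w(u(t)),p-u(t)\rangle-w(p)\ge0$. Let $\tilde x$ be any program that agrees with $x$ up to time $T-1$. By (2.5), (2.2), $\lambda_ts(t)=0$ and $\lambda_t\to0$,
$$J(\tilde x):=\lim_{b\to\infty}\sum_{t<b}\rho_t[w(u(t))-w(\tilde u(t))]=\sum_{t\ge T-1}\rho_tE_t(\tilde u(t))+\sum_{t\ge T-\bar n}\lambda_t\tilde s(t).\tag{5.2}$$
The program $x'$ minimizes $J$ among such programs passing through $y_\eta$ at time $T$.

We construct a competitor. As $x(t)$ is close to $x^*$, we may regard $x$ as containing a plot of area $\eta$ on which species 1 is cut and replanted at the times $T-1+ln_1$, $l\ge0$. Fix $M\ge1$. Cut and replant this plot instead at the times $T+ln_1$ for $0\le l<M$, and $T-1+ln_1$ for $l>M$.

The new program passes through $y_\eta$. Its harvests differ from $u$ by at most $\eta$, and at no more than $2M+1$ times. Its sequence $\tilde s$ exceeds $s$ by $\eta$ at time $T-n_1$ and at $n_1-1$ times after $T+(M-1)n_1$, and equals $s$ elsewhere. Hence
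$$J(x')\le\lambda_{T-n_1}\eta+C_M\eta^2+C\rho_{T+(M-1)n_1}\eta .$$
Since $M$ is arbitrary, $J(x')\le\lambda_{T-n_1}\eta+o(\eta)$ as $\eta\to0$.

On the other hand, $s'(T-n_1)\ge\eta$ by (2.3), and all terms on the right of (5.2) are nonnegative. By (5.1), $s'(T-n_1)=\eta+o(\eta)$, while $s'(t)=o(\eta)$ for every other fixed $t\in\Gamma$ with $t\ge T-\bar n$. By strict concavity, $u'(t)\to u(t)$ for every $t$.

Define $B'$ from $u'$ as $B$ was defined from $u$. By (3.7) and (4.6), for each fixed $t\ge T$,
$$B'(t)=\begin{cases}\beta-d\eta/(\mu\gamma)+o(\eta),&t\in T+d\mathbb Z,\\ \beta+o(\eta),&t\in\Gamma\setminus(T+d\mathbb Z),\\ B(t)+o(1),\ \text{ with }B(t)>\beta,&t\notin\Gamma.\end{cases}$$
Apply (4.6) to the problem that starts at time $T$. It shows that $\Gamma_T(y_\eta)$ is generated by the minimizers of $B'$ on an interval of length $d$ which does not depend on $\eta$. For small $\eta$, the only minimizer lies in $T+d\mathbb Z$. □

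## 6 The forest with one species

In this section we assume (A3), and congruences are modulo $n$. Put $u^*=S/n$ and $P(t)=\sum_{\tau<t}(u(\tau)-u^*)$. For a program from $y$,
$$\bar x(t)=\xi_t-P(t)\quad(1\le t\le n),\qquad\bar x(t)=P(t-n)-P(t)\quad(t>n).\tag{6.1}$$
Conversely, a sequence $u\ge0$ is the harvest sequence of a program from $y$ whenever the right sides are nonnegative. Put $\xi_*=\min_j\xi_j$, and note that $\xi_*\le\xi_n=0$.

The next proof uses the comparison of maxima and minima familiar from [1].

**Lemma 6.1.** *An optimal program satisfies $P(t)\ge\xi_*$ for all $t$. If $t\ge1$ and $t\equiv j\in\{1,\dots,n\}$, then equality holds if and only if $\xi_j=\xi_*$.*

*Proof.* Put $P'=\max\{P,\xi_*\}$ and $P''=\min\{P,\xi_*\}$. Define $u'(t)=u^*+P'(t+1)-P'(t)$, and define $u''$ from $P''$ in the same way. The numbers $u'(t),u''(t)$ lie between $u(t)$ and $u^*$ and add up to $u(t)+u^*$. By (6.1), $u'$ is feasible. By concavity,
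$$w(u')-w(u)\ge w(u^*)-w(u'')=\delta(u'')-w'(u^*)(u''-u^*),$$
where $\delta(p)=w(u^*)+w'(u^*)(p-u^*)-w(p)$ is positive for $p\ne u^*$.

Since $P''\le\xi_*=P''(0)$ and $\rho$ decreases, summation by parts gives $\sum_{t<T}\rho_t(u''(t)-u^*)\le0$ for every $T$. Optimality therefore forces $u''\equiv u^*$, that is, $P\ge\xi_*$.

If $\xi_j=\xi_*$, then (6.1) gives $P(t)\le\xi_*$ for all $t\ge1$ in the class $j$. Now let $\xi_j>\xi_*$, and suppose that $t\ge1$ is the first time in this class with $P(t)=\xi_*$. Then $\bar x(t)>0$ and $u(t-1)\le u^*\le u(t)$. Raising the single value $P(t)$ by a small $\varepsilon$ is feasible, and gains at least
$$\rho_{t-1}[w(u^*+\varepsilon)-w(u^*)]-\rho_t[w(u^*)-w(u^*-\varepsilon)].$$
This is positive for small $\varepsilon$, because $\rho_{t-1}>\rho_t$ and $w'(u^*)>0$. We have reached a contradiction. □

*Proof of Theorem 1.3.* By Lemmas 2.3 and 6.1, $P(t)\to\xi_*$. On a class with $\xi_j=\xi_*$, the sequence $P$ is constant for $t\ge1$, so $\bar x(t)=0$ there. On any other class $P(t)>\xi_*$, so $P$ falls infinitely often, and $\bar x(t)>0$ infinitely often. This proves the formula for $\Gamma_0(y)$.

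Any small numbers $\xi_1,\dots,\xi_{n-1}$, with $\xi_0=\xi_n=0$, arise from the state $\bar y=0$, $y^{n-j+1}=S/n+\xi_j-\xi_{j-1}$. So every pattern occurs. Finally, $\xi_j-\xi_l$ is a nonconstant affine function on $\Delta$ when $j\ne l$. □

*Proof of Theorem 1.4.* Along each class, $P$ is nonincreasing by (6.1) and bounded below by Lemma 6.1. Hence $\bar x(t)\to0$, and $u(t)-\tilde u(t)\to0$ for some $n$-periodic sequence $\tilde u$ with mean $u^*$. Since $x^j(t)=u(t-j)$ for $t\ge j$, the program is asymptotically $n$-periodic.

*Sufficiency.* Suppose that $\tilde u$ is not constant. Choose $j$ and numbers $p,p'$ with $\tilde u(j)<p<p'<\tilde u(j-1)$. For some $\varepsilon>0$ and all large $\tau\equiv j$, we have $u(\tau)+\varepsilon\le p$ and $u(\tau-1)-\varepsilon\ge p'$.

Take a large $t\equiv j$ and lower $P$ by $\varepsilon$ at all the times $t,t+n,\dots$. This is feasible by (6.1). The gain through time $t+Mn$ is at least
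$$\varepsilon\sum_{l=0}^M\big[\rho_{t+ln}\,w'(p)-\rho_{t+ln-1}\,w'(p')\big],\qquad\text{where }w'(p)>w'(p')>0 .$$
If $\sum\rho_t=\infty$, this tends to infinity with $M$, because $\sum_l(\rho_{t+ln-1}-\rho_{t+ln})\le\rho_0$. Otherwise it tends to $\varepsilon[R_tw'(p)-R_{t-1}w'(p')]$, which under (1.4) is positive for a suitable large $t$. Both cases contradict optimality.

*Necessity.* Suppose that $\sum\rho_t<\infty$ and that (1.4) fails for the class $j$. Every ratio $R_{t-1}/R_t$ exceeds one, so the infimum of these ratios over $t\ge1$, $t\equiv j$, exceeds one.

Let $u(t)$ be $u^*+\varepsilon$ for $t\equiv j-1$, $u^*-\varepsilon$ for $t\equiv j$, and $u^*$ otherwise. Then $\bar x=0$ and $x^l(t)=u(t-l)$ define a nonconstant periodic program. Put $\pi_t=R_tw'(u(t))$. For small $\varepsilon>0$ we have $\pi_t\le\pi_{t-1}$ for all $t\ge1$. For $t\equiv j$ this follows from the bound on the ratios, and for the other $t$ from $u(t-1)\le u(t)$. Also $\pi_t\to0$ and $\pi_t-\pi_{t+n}=\rho_tw'(u(t))$.

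Let $x'$ be any program from $x(0)$. Put $f=u'-u$, extended by zero to negative times. Then $f(t)-f(t-n)=\bar x'(t)-\bar x'(t+1)$. By concavity and summation by parts,
$$\sum_{t<T}\rho_t[w(u'(t))-w(u(t))]\le\sum_{t<T}(\pi_t-\pi_{t+n})f(t)=\sum_{t=1}^{T-1}(\pi_t-\pi_{t-1})\bar x'(t)+o(1)\le o(1).$$
So this periodic program is optimal and does not converge to $x^*$. □
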